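# Private Payoffs and Short Periods: Nearly Efficient Experimentation at Every Prior without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several players face identical two-armed bandits on which a single success proves the risky arm good. Actions are public and payoffs are private. For any number of players and any prior, once the period length Δ is small enough, there is a sequential equilibrium without communication in which every player obtains the first-best average payoff up to a loss of order Δ. Beliefs are pessimistic in the sense of Heidhues, Rady and Strack: a player who is not yet certain of the good state takes an opponent's use of the safe arm to mean that the opponent has had only failures. For priors above the efficient cut-off, no strategy profile without communication has an average loss of smaller order. With cheap talk and sufficiently optimistic priors, the symmetric optimum is implemented exactly, for any number of players and without a bound on the success probability.

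*JEL classification:* C73, D83.

*Keywords:* Strategic Experimentation, Two-Armed Bandit, Private Information, Free-Riding, Frequent Actions.

## 1 Introduction

Someone who tries out a new technology can usually see whether others are using it, but not what they earn from it. Farmers in a village know who has planted a new seed, while each knows only his own profit. Every farmer would like his neighbors to bear the cost of the trials. The question is how much of the gain from joint experimentation survives this temptation.

The standard model is the bandit game of Keller, Rady and Cripps (2005), in which one success proves the risky arm good. Heidhues, Rady and Strack (2012, 2015), henceforth HRS, study it in discrete time; I use the numbering of the 2012 version. With public payoffs, nobody experiments below the single-agent cut-off. With private payoffs and cheap talk, the best symmetric profile is an equilibrium outcome if the prior is high enough and, when there are more than two players, the success probability is low enough.

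HRS give two constructions. In the first, a player who shirks is believed to have had a success. This construction covers every prior as periods become short. The second uses *pessimistic beliefs*, under which a shirker is believed to have had only failures. It needs a prior above the myopic cut-off, however short the periods are. Both rely on communication, and HRS leave open what can be achieved without it.

The main result of this paper, Proposition 3, dispenses at once with communication, the high prior and the belief that shirkers have succeeded. For every number of players, every prior and every sufficiently small period length Δ, there is a sequential equilibrium with pessimistic beliefs in which each player is within O(Δ) of the unrestricted first best. The equilibrium is exact and uses no public randomization. Above the efficient cut-off, even fully cooperative players lose an amount of order Δ if they cannot communicate (Proposition 4).

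The obstacle is unraveling. The last experiment must be worthwhile for the player who performs it. Without communication, pure equilibria with pessimistic beliefs therefore involve no experimentation at all when the prior is below the single-agent cut-off (Proposition 2). I overcome this by letting one player, if unsuccessful, quit at random shortly before the efficient stopping time. If he stays, the others become optimistic enough to perform the last experiment. To keep him indifferent, he must then work alone for a few periods. The others enjoy a rent, which deters them from shirking earlier.

Two further results complement this. With cheap talk and a high prior, exact implementation needs no bound on the success probability (Proposition 1). If successes can be documented, the outcome of Proposition 3 is also supported by beliefs under which nobody is convinced without proof (Corollary 1).

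Apart from HRS, the closest work is Renault, Solan and Vieille (2025). They study two players who move alternately and cannot communicate, and they identify the encouragement that comes from hiding a lack of success. In their pure "reasonable" equilibria, the number of experiments is never much below the efficient number and may exceed it. These bounds concern the amount of experimentation rather than payoffs, and such equilibria need not exist. Their refinement is stronger than pessimism in one respect: it requires even a player who has become certain to change his mind when the opponent uses the safe arm. Proposition 3 does not meet this requirement. Corollary 1 does, in the game with evidence.

Hörner, Klein and Rady (2022) show that with public payoffs and conclusive news, short periods do not take experimentation below the single-agent cut-off. In Dong (2018), a player with an exogenous private signal encourages her partner by imitating a more optimistic type; here the private information is produced during play. I also borrow three familiar devices. Reporting a success through one's action is suggested by HRS and used by Renault, Solan and Vieille. Terminal rewards go back to Benoit and Krishna (1985). Temporary collective punishments go back to Abreu (1986), and Hörner, Klein and Rady apply them to bandits.

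Section 2 describes the model and Section 3 the planner's problem. Section 4 treats a fixed period length. Section 5 proves the main result, Section 6 adds hard evidence, and Section 7 concludes.

## 2 The Model

There are $N\ge2$ players and periods $t=0,1,\dots$. In each period the players simultaneously choose a safe arm $S$, which pays zero, or a risky arm $R$. The state is good with prior probability $p\in(0,1)$ and bad otherwise. In the good state each use of $R$ independently yields a success with probability $\pi\in(0,1)$ and has expected payoff $E_1>0$. In the bad state it always fails and pays $E_0<0$. Payoffs are discounted by $\delta\in(0,1)$ and multiplied by $1-\delta$.

Actions are public and outcomes are private. Unless stated otherwise, there is no communication. In the game with *cheap talk*, the players simultaneously send public binary messages at the start of each period.

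An *equilibrium* is a sequential equilibrium: strategies are sequentially rational, and strategies and beliefs are the pointwise limit of completely mixed profiles and their Bayesian beliefs. A player who has had a success uses $R$ forever in any equilibrium. A profile is therefore described by the probability $q_i(h)$ that player $i$ uses $R$ after the public history $h$ if he has had no success. All prescriptions below refer to such *unsuccessful* players.

Write
$$
x=1-\pi,\qquad \beta_k=\frac{\delta(1-x^k)}{1-\delta},\qquad \ell_0=\frac{pE_1}{(1-p)|E_0|}.
$$
After $n$ uses of $R$ in total, let $\ell=\ell_0x^n$. These are the payoff-weighted odds of the good state if all experiments have failed. The myopic cut-off is $\ell=1$ and the single-agent cut-off is $\ell=1/(1+\beta_1)$.

Statements about short periods use the embedding of HRS: $\delta=e^{-r\Delta}$ and $x=e^{-\lambda\Delta}$, with $r,\lambda>0$ and $N,E_0,E_1,p$ fixed as $\Delta\to0$. Put
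$$
\mu=\lambda/r,\qquad \ell^*=\frac1{1+N\mu}.
$$
Then $\beta_k\le k\mu$ and $\beta_k=k\mu+O(\Delta)$. The odds $\ell^*$ correspond to the efficient cut-off $p_N^*$ of Keller, Rady and Cripps (2005).

## 3 The Planner's Problem

Measure payoffs in units of $(1-\delta)(1-p)|E_0|$. A planner who observes all outcomes and maximizes the average payoff has the value
$$
C^*(\ell)=\max_{0\le k\le N}\Big\{\ell\beta_k-\tfrac kN(1-\ell)+\delta C^*(\ell x^k)\Big\}. \tag{1}
$$
The *first best* is $v^*=(1-\delta)(1-p)|E_0|\,C^*(\ell_0)$.

Let $g(\ell)=\ell\beta_N-(1-\ell)$. If all players must use the same arm, the planner experiments as long as $g>0$. This *symmetric optimum* has the value
$$
C(\ell)=\sum_{t\ge0}\delta^t g(\ell x^{Nt})^+=\frac{\ell-1}{1-\delta}+J(\ell),\qquad
J(\ell)=\max_{n\in\mathbb N_0}\frac{\delta^n(1-\ell x^{Nn})}{1-\delta}. \tag{2}
$$
The function $J$ is convex and nonincreasing. Substitution gives, for every $k$,
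$$
\ell\beta_k-(1-\ell)+\delta C(\ell x^k)=\frac{\ell-1}{1-\delta}+\delta J(\ell x^k). \tag{3}
$$
This expression is nondecreasing in $k$. For $k=N$ it is at most $C(\ell)$, with equality if $g(\ell)\ge0$.

The single-agent value $A(\ell)$ is given by (2) with $N=1$. It vanishes for $\ell\le1/(1+\beta_1)$, and its slope lies between $0$ and $1/(1-\delta)$. Finally, let
$$
V_n(\ell)=\ell-1+\max_{s\ge0}e^{-rs}(1-\ell e^{-n\lambda s}).
$$

**Lemma 1.** *As $\Delta\to0$, the following hold.*

*(i) $(1-\delta)C\to V_N$ and $(1-\delta)A\to V_1$, uniformly on bounded sets. For $\ell>\ell^*$, $V_N(\ell)>V_1(\ell)\ge\max\{0,\ell-1\}$.*

*(ii) $C\le C^*\le C+O(1)$, uniformly on bounded sets, and $C^*(\ell)=0$ for $\ell\le\ell^*$.*

*(iii) Uniformly on compact subsets of $(\ell^*,\infty)$,*
$$
C(\ell)-\delta C(\ell x)\ge \ell\beta_1-(1-\ell)+\tfrac{N-1}{N}\big(V_N(\ell)-\ell+1\big)-o(1).
$$

*(iv) Fix $0<c_1<c_2$. Uniformly on the set where $c_1\le C(\ell)\le c_2$, both $g(\ell)$ and $\ell-\ell^*$ are of exact order $\sqrt\Delta$, the sum in (2) has $O(\Delta^{-1/2})$ positive terms, and $C(\ell)-C(\ell x^N)=O(\sqrt\Delta)$.*

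*Proof.* See Appendix. □

## 4 Strategic Experimentation

In this section $\delta$ and $\pi$ are arbitrary.

### 4.1 Pessimistic Beliefs

Given the good state and the public history, the players' private histories are independent. Let $z_j\in[0,\infty]$ be the conditional odds that player $j$ has had a success.

**Definition 1 (Pessimistic beliefs).** *Initially $z_j=0$. If $z_j<\infty$, then $S$ by player $j$ leads to $z_j'=0$, and $R$ leads to*
$$
1+z_j'=\frac{1+z_j/q_j}{x}, \tag{4}
$$
*where $0/0=0$ and $z/0=\infty$ for $z>0$. The value $z_j=\infty$ is permanent.*

On the path of play this is Bayes' rule. Off the path it satisfies Definition 1 of HRS: a player who is not yet certain of the good state attributes only failures to an opponent who deviates to $S$. As in the equilibria of HRS, a player who has become certain remains so.

Put
$$
Z_i=\prod_{j\ne i}(1+z_j)-1,\qquad L=\ell\prod_j(1+z_j).
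$$
An unsuccessful player $i$ has payoff-weighted odds $\ell(1+Z_i)$. If $Z_i<\infty$, divide his continuation payoff by $(1-\delta)|E_0|$ times the probability he assigns to the bad state. This gives weight $1$ to the bad state, weight $\ell$ to the good state with no success so far, and weight $\ell Z_i$ to the event that an opponent has succeeded. Now subtract $\ell Z_i/(1-\delta)$, the most he can earn on the last event. Call the result his *surplus* $w_i$. Maximizing surplus is the same as maximizing payoff, and at the start of the game the surplus is the payoff in the units of Section 3.

**Lemma 2.** *Consider a profile in which every player with $Z_i=\infty$ uses $R$. Pessimistic beliefs are consistent with this profile. If $Z_i<\infty$, player $i$'s surplus from a given current action is $\mathbb E[u_i+\delta w_i']$, where*
$$
u_i=\begin{cases}\ell\beta_k-(1-\ell)&\text{if he uses }R,\\ \ell\beta_k-\ell Z_i&\text{if he uses }S.\end{cases} \tag{5}
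$$
*Here $k$ is the total number of players using $R$, $w_i'$ is his surplus next period if he is still unsuccessful, and each opponent $j$ independently uses $R$ with probability $q_j$.*

*Proof.* For consistency, project each $q_j(h)$ onto $[\varepsilon,1-\varepsilon]$. Let a successful player $j$ use $S$ with probability $e^{-1/\varepsilon}$ where $z_j<\infty$, and with probability $1/\ln(1/\varepsilon)$ where $z_j=\infty$.

Along a fixed history, the unsuccessful type's likelihood is bounded below by a constant times a power of $\varepsilon$. So $S$ at a finite $z_j$ makes the perturbed odds exponentially small, and they stay negligible when divided by $\varepsilon$. Bayes' rule then gives (4) in the limit. When $z_j$ first becomes infinite, the perturbed odds are of order $1/\varepsilon$. Each later period reduces them by at most a logarithmic factor, so they still diverge. Beliefs about the dates of successes are irrelevant and converge along a diagonal subsequence.

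For (5), the current weighted payoff is $\ell(1+Z_i)-1$ from $R$ and $0$ from $S$. The event that someone has succeeded by the end of the period has weight $\ell Z_i+\mathbb E[\ell(1-x^k)]$. On the part of this event where player $i$ becomes certain, he earns $1/(1-\delta)$ per unit of weight. On the remaining part, that same amount is what is subtracted in defining $w_i'$. His discounted continuation payoff is therefore
$$
\frac{\delta\ell Z_i}{1-\delta}+\mathbb E[\ell\beta_k+\delta w_i'].
$$
Add the current payoff and subtract $\ell Z_i/(1-\delta)$. □

Thus every experiment benefits all players, the risky arm costs $1-\ell$, and the safe arm costs $\ell Z_i$. Payoffs are bounded and discounted, so it suffices to check one-shot deviations.

Say that player $j$ *claims a success* if he uses $R$ when $z_j>0$ and $q_j=0$, so that $z_j$ becomes infinite. In the profiles constructed in Sections 4 and 5, a claim overrides all other rules. From then on, every player with $Z_i=\infty$ uses $R$ forever, and a sole claimant follows the single-agent rule for his own belief. This is sequentially rational, since the claimant expects to learn nothing more from the others. An unsuccessful sole claimant has surplus
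$$
A\big(\ell(1+Z_j)\big)-\frac{\ell Z_j}{1-\delta}\le A(\ell). \tag{6}
$$

### 4.2 Cheap Talk

HRS restrict $\pi$ for $N>2$ because they need the symmetric Markov equilibrium to be a sufficient punishment. Identity (3) shows that it always is. Apart from this step, the following construction is theirs. Let $\tau$ be the number of periods for which the symmetric optimum experiments.

**Proposition 1.** *Let $N\ge2$ and $\delta,\pi\in(0,1)$. Suppose that $\ell_0x^t\ge1$ for all $t<\tau$, which holds if $\ell_0^{N-1}\ge1+\beta_N$. Then the game with cheap talk has an equilibrium with pessimistic beliefs whose actions and outcomes are distributed as in the symmetric optimum.*

*Proof.* First, construct a symmetric Markov equilibrium $q^M$ of the game with public payoffs, with value $M$. Set $q^M=0$ for $\ell\le1/(1+\beta_1)$ and proceed upward through the finitely many larger values $\ell_0x^n$. At each of them, the game that lasts until someone experiments has a symmetric stationary equilibrium by Kakutani's theorem. Since a player can ignore the others, $M\ge A$.

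Second, $M\le C$ by the same induction. If $q^M(\ell)=0$, then $M(\ell)=0$. Otherwise $R$ is optimal, so for a random $k\in\{1,\dots,N\}$,
$$
M(\ell)=\mathbb E\big[\ell\beta_k-(1-\ell)+\delta M(\ell x^k)\big]\le C(\ell)
$$
by the induction hypothesis and (3).

Third, specify strategies. All players babble and use $R$ until period $\tau$ begins or someone has used $S$. In every period from then on, players with $z_j>0$ report whether they have succeeded, and the others babble. A negative report sets $z_j=0$. A positive report sets $z_j=\infty$ and is treated as a claim, after which everyone babbles. Absent a claim, actions follow $q^M$. Consistency follows as in Lemma 2, with false reports given the same probabilities as mistaken actions.

Fourth, check incentives. A successful player is indifferent among reports. An opponent's positive report gives player $i$ exactly the amount subtracted in his surplus, so (5) applies with $w_i'$ evaluated after negative reports. Once reporting has begun, action incentives are those of the game with public payoffs, and a false positive report yields $A\le M$. Before that, in period $t<\tau$, conforming yields $C(\ell)$. By (3), using $S$ yields
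$$
\ell\beta_{N-1}-\ell Z_i+\delta M(\ell x^{N-1})\le C(\ell)+1-\ell(1+Z_i)=C(\ell)+1-\ell_0x^t\le C(\ell).
$$
In period $\tau$ we have $\ell\le1/(1+\beta_N)$, so negative reports end all experimentation.

Finally, $t<\tau$ implies $(\ell_0x^t)^N>\ell_0^{N-1}/(1+\beta_N)$, which gives the stated sufficient condition. □

### 4.3 No Communication

At low priors, pure strategies achieve nothing.

**Proposition 2.** *If $\ell_0<1/(1+\beta_1)$, nobody experiments on the path of any pure equilibrium with pessimistic beliefs of the game without communication.*

*Proof.* Let $\mathcal H$ be the set of public histories along which $R$ has been used only when prescribed. On $\mathcal H$, (4) gives $\ell(1+Z_i)\le\ell_0x^{n_i}$, where $n_i$ counts player $i$'s experiments. His weighted payoff from $R$ is at most $-1+\ell_0x^{n_i}/(1-\delta)$, while he can guarantee zero. So the number of experiments is bounded on $\mathcal H$.

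Suppose that $R$ is prescribed somewhere on $\mathcal H$, and take such a history with the most past experiments. Let $i$ be one of the $k\ge1$ players who are to use $R$. Any further prescribed experiment is followed by $S$ forever, giving $w_i'=-\ell'Z_i'$. Here $Z_i'$ does not depend on $i$'s action. If $k=1$ and $i$ deviates, then $Z_i'=0$ and $w_i'\ge0$. In either case his gain from $R$ over $S$ is at most
$$
\ell(1+Z_i)-1+\ell x^{k-1}(\beta_1+\delta\pi Z_i').
$$
Since $\delta\pi\le\beta_1$ and $\ell x^{k-1}(1+Z_i')\le\ell_0$, this is at most $\ell_0(1+\beta_1)-1<0$, a contradiction. □

## 5 Short Periods

Two randomizations near the end of play are enough to overturn this conclusion.

**Proposition 3 (Main result).** *Fix $N\ge2$, $r,\lambda>0$, $E_0<0<E_1$ and $p\in(0,1)$. There are $\bar\Delta>0$ and $\bar c<\infty$ such that, for all $\Delta<\bar\Delta$, the game without communication has an equilibrium with pessimistic beliefs in which every player's payoff is at least $v^*-\bar c\Delta$.*

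The simplest building block is the phase **Stop**, in which everyone is to use $S$ forever. It gives surplus $-\ell Z_i\le0$. It is sequentially rational if it is entered with
$$
L\le\frac1{1+\mu}. \tag{7}
$$
Indeed, absent claims $L$ does not increase during Stop, and $A(\ell)=0$. By (5) and (6), using $R$ gains at most $\ell\beta_1-1+\ell(1+Z_i)\le0$.

If $\ell_0\le\ell^*$, Stop is an equilibrium and $v^*=0$, which proves Proposition 3 in this case. Assume from now on that $\ell_0>\ell^*$.

### 5.1 The Endgame

Let $b=\mu\ell^*$, so that $1-\ell^*=Nb$. Near $\ell^*$, an experiment gives about $b$ to every player and costs about $Nb$ to the one who performs it. Fix $\gamma$ and $\ell^\circ$ with
$$
1<\gamma\le1+b/10,\qquad \ell^\circ=\gamma\ell^*\le\ell_0 .
$$
Then $\ell^\circ<1/(1+\mu)$ and $(N-1)\mu\ell^\circ\le Nb$. Define
$$
\eta=\frac{\gamma^{(N-1)/N}-1}{\mu}\in\big(0,\tfrac1{10}\big),\qquad \underline q=\frac{\gamma^{1/N}-1}{N\mu}.
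$$
Choose an integer $K$ with $\underline q\,(K/2-2)\ge N+2$, and let $G=K(N-1)$. None of these constants depends on $\Delta$. Let $I=[\ell^\circ x^N,\ell^\circ)$.

**Lemma 3.** *For small $\Delta$, from every state with $z=0$ and $\ell\in I$ there is a continuation equilibrium with pessimistic beliefs whose surpluses satisfy*
$$
e_i(\ell)=C(\ell)-\phi_i+o(1)
$$
*uniformly on $I$, for some constants $\phi_1,\dots,\phi_N$.*

*Proof.* **First, we specify strategies.** Call player 1 the *leader* and the others *followers*. In the one-period phase **Exit**, the leader uses $S$ and the followers use $R$. Exit is followed by Stop.

Count periods from zero. Play has four stages, with parameters $\zeta\in[N-\frac34,N-\frac14]$ and $\alpha\in[0,1]$ to be determined.

1. **Opening.** Everyone uses $R$ in periods $t<T$, where $T$ is the first period with $C(\ell)\le Gb$.
2. **Test.** In period $T$ the followers use $R$. The leader uses $R$ with probability $q=z_1/(\mu\zeta)$.
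3. **Solo.** In periods $T+1,\dots,T+K$ the leader uses $R$ and the followers use $S$, except that player 2 uses $R$ with probability $\alpha$ in period $T+K$.
4. **Reward.** Everyone uses $R$ as long as $C(\ell)>cb$, and then Exit is played. Here $c=\frac34$ if player 2 used $R$ in period $T+K$, and $c=\frac14$ otherwise.

If the leader uses $S$ in any of these stages, Stop follows. Otherwise, a deviation by one or more followers leads to Stop in the Opening and to Exit in the later stages. Both actions of player 2 in period $T+K$ count as conforming.

**Second, we describe beliefs and payoffs at histories without claims.** A follower uses $R$ only when $q_j=1$ or $z_j=0$. By (4), therefore,
$$
\ell(1+Z_1)\le\ell^\circ \tag{8}
$$
throughout. Stop is entered either with $z_1=0$ or from the Opening, where nobody randomizes. In both cases $L\le\ell^\circ$, so (7) holds.

Lemma 1(iv), applied in period $T-1$, gives $C(\ell)=Gb+o(1)$ in period $T$. Likewise, $C(\ell)=Gb+o(1)$ when Reward begins and $C(\ell)=cb+o(1)$ when it ends. From period $T$ until Stop there are $O(\Delta^{-1/2})$ periods. During these, discounting is negligible and $\ell^*<\ell=\ell^*+o(1)$. In particular, (8) gives $Z_1\le b/10$. In every period of the Opening and of Reward, $g(\ell)$ is at least a positive constant times $\sqrt\Delta$.

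In period $T$, every player has $1+z_j=x^{-T}\to\gamma^{1/N}$. Hence $\underline q<q<1$ for small $\Delta$, and $\ell Z_1=\eta b+o(1)$. If the leader stays, (4) gives $z_1=\mu\zeta+o(1)$ in all later periods up to and including Exit. In Solo the followers' odds are reset in period $T+1$, and they are $o(1)$ from then on. A follower's cost of the safe arm satisfies
$$
\ell z_1\le\ell Z_i\le\ell z_1+\ell(1+z_1)Z_1,\qquad \ell(1+z_1)\le1 .
$$
Up to $o(1)$, this cost thus lies between $\zeta b$ and $(\zeta+\frac1{10})b$ in period $T+1$, and equals $\zeta b$ afterwards.

In the third and fourth steps, numerical payoffs are in units of $b$ and are accurate up to $o(1)$, uniformly in $\zeta$, $\alpha$ and the initial $\ell$. After period $T$, when $k$ players experiment, $R$ pays $k-N$. A follower's $S$ pays $k-\zeta$, less at most $\frac1{10}$ in period $T+1$. By (2), the whole of Reward pays $G-c$ to everyone.

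If the leader uses $S$ while all followers use $R$, and Stop follows, his surplus is exactly
$$
Q(\ell,Z_1)=\ell\beta_{N-1}-\ell Z_1-\delta\ell(1+Z_1-x^{N-1}). \tag{9}
$$
This is $N-1-2\eta$ in the Test, and at least $N-1-\frac15$ in any Exit. The Exit after Reward gives $N-1$ to the leader and $-1$ to each follower. Any Exit gives a follower at most $-1$.

**Third, we choose $\zeta$ and $\alpha$.** In period $T+K$, player 2 obtains
$$
(2-N)+(G-\tfrac34)-1\ \text{ from }R,\qquad (1-\zeta)+(G-\tfrac14)-1\ \text{ from }S.
$$
The difference is $\zeta-N+\frac12$, which has opposite signs at the two ends of the range of $\zeta$. The exact difference does not depend on $\alpha$. It is continuous in $\zeta$, because the lengths of the stages do not depend on $\zeta$. So some $\zeta=N-\frac12+o(1)$ makes player 2 exactly indifferent. Fix this value.

In the Test, the leader's surplus from $R$ is the sum of his payoffs in Solo, Reward and Exit:
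$$
\big(K(1-N)+\alpha\big)+\big(G-\tfrac14-\tfrac\alpha2\big)+(N-1)=N-1+\tfrac\alpha2-\tfrac14 .
$$
The exact surplus is affine in $\alpha$, and his surplus from $S$ is $N-1-2\eta$. So some $\alpha=\frac12-4\eta+o(1)\in(0,1)$ makes him exactly indifferent.

**Fourth, we check the remaining incentives.** By (6), a false claim leaves a continuation surplus of at most zero. The same is true of Stop and, for a follower, of Exit.

*Exit.* The leader obtains at least $N-\frac65>0$ from $S$ and at most $0$ from $R$. A follower who switches to $S$ loses at least $\zeta-(N-1)=\frac12$ in the current period. He also lowers his continuation surplus $-\ell'Z_i'$ weakly, since $\ell'$ rises and $Z_i'$ is unchanged.

*The leader in the Opening and in Reward.* Deviating yields $Q(\ell,Z_1)$, and his surplus equals $Q$ in the period after either stage ends. In a period in which everyone uses $R$, the bounded quantities $\ell$ and $Z_1$ change by $O(\Delta)$. Hence, by (9),
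$$
g(\ell)+\delta Q(\ell',Z_1')-Q(\ell,Z_1)=g(\ell)+O(\Delta)>0 .
$$
Backward induction shows that conforming is optimal.

*The leader in Solo.* His surplus is $N-1-2\eta>0$ in period $T+1$ and rises over the stage. Before period $T+K$, deviating yields at most $0$. In period $T+K$ it yields at most $1$, while conforming yields at least $G-\frac34>1$.

*A follower in Reward.* Conforming yields at least $-1$. Deviating yields at most $(N-1-\zeta)-1=-\frac32$.

*A follower in Solo.* For player 2 we may evaluate the surplus assuming that he uses $S$ in period $T+K$. For every follower, conforming then yields at least
$$
K(1-\zeta)-\tfrac1{10}+(G-\tfrac34)-1=\tfrac K2-\tfrac{37}{20}>\tfrac K2-2>0 .
$$
Deviating to $R$ yields at most $0$.

*A follower in the Test and the Opening.* In the Test, conforming yields at least
$$
q\big(\tfrac K2-2\big)-(1-q)\tfrac{11}{10}\ge N+\tfrac9{10}.
$$
So his exact surplus there exceeds $Nb$. Since $g(\ell)\ge(1-\delta)Nb$ in the Opening, backward induction shows that it exceeds $Nb$ in all earlier periods too. Deviating yields at most $\ell\beta_{N-1}\le(N-1)\mu\ell^\circ\le Nb$.

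**Finally, we compute the surpluses.** Let $\ell_T$ and $w_i(T)$ denote the odds and the surplus in the Test. By (2),
$$
e_i(\ell)=C(\ell)-\delta^T\big[C(\ell_T)-w_i(T)\big].
$$
Here $\delta^T\to\gamma^{-1/(N\mu)}$ and $C(\ell_T)\to Gb$. The surplus $w_i(T)$ converges because $\zeta$, $\alpha$, $q$ and all the odds do. These limits are uniform on $I$. □

### 5.2 Arbitrary Priors

It remains to bring the players from the prior to the endgame. Stop is not a credible threat at high beliefs. Shirking is punished instead by a collective pause, which delays the gains from cooperation and also brings all private information into the open.

*Proof of Proposition 3.* **First, we specify strategies.** Let $d$ be a positive integer, to be chosen independently of $\Delta$. Play starts in Work.

- **Work.** Everyone uses $R$. If someone uses $S$, Pause($d$) follows. Otherwise Work continues if the new odds satisfy $\ell'\ge\ell^\circ$, and Pause(1) follows if they do not.
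- **Pause($j$)**, for $1\le j\le2d$. Everyone uses $S$. If someone uses $R$, Pause($2d$) follows if $\ell'\ge\ell^\circ$, and Stop follows if not. If nobody uses $R$, Pause($j-1$) follows.

Here Pause(0) stands for Work if $\ell\ge\ell^\circ$, and for the endgame of Lemma 3 otherwise.

**Second, we describe beliefs and surpluses.** Absent claims, Work and Pause have $\ell\in[\ell^\circ x^N,\ell_0]$ and $L\le\ell_0$. The endgame starts with $z=0$ and $\ell\in I$, as required. If a Pause period contains no claim, only players with $z_i=0$ have used $R$ in it. This has two consequences. Stop is entered with $L<\ell^\circ x^{-N}$, so (7) holds for small $\Delta$. And in Pause($j$) with $j>d$, all $z_i$ are $O(\Delta)$.

In Work, let $n$ be the least integer with $\hat\ell=\ell x^{Nn}<\ell^\circ$, and let $1+\hat Z_i=(1+Z_i)x^{-(N-1)n}$. By (2), (5) and Lemma 3,
$$
\begin{aligned}
w_i&=C(\ell)-\delta^n\big[\hat\ell\hat Z_i+C(\hat\ell)-\delta e_i(\hat\ell)\big]\\
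&=C(\ell)-\delta^n\big[\hat\ell\hat Z_i+V_N(\ell^\circ)+\phi_i\big]+o(1).
\end{aligned} \tag{10}
$$
Let $F_i(\ell)$ be this surplus at $z=0$ when $\ell\ge\ell^\circ$, and let $F_i=e_i$ on $I$. The surplus in Pause($j$) is $-\ell Z_i+\delta^jF_i(\ell)$.

Since $\hat\ell\hat Z_i\le\ell_0$, there is a constant $B$, independent of $d$ and of small $\Delta$, that bounds $|w_i-C|$ in Work, $|F_i-C|$, and all current payoffs $|u_i|$ in Work and Pause. Choose $d$ so that
$$
d\,V_N(\ell^\circ)>4B .
$$
If $\ell x\ge\ell^\circ$, replacing $\ell$ by $\ell x$ changes $n$ by at most one. So (10) gives, uniformly over such $\ell$,
$$
F_i(\ell)-\delta F_i(\ell x)=C(\ell)-\delta C(\ell x)+o(1). \tag{11}
$$

**Third, we check incentives.** There are three kinds of deviation.

(a) *A false claim, or a deviation that leads to Stop.* This yields at most $B+A(\ell)$, while conforming yields $C(\ell)-O(1)$. By Lemma 1(i), $C-A\to\infty$ uniformly on the relevant range.

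(b) *Any other deviation in Work, or in Pause($j$) with $j\le d$.* Put $j=0$ for Work. Conforming yields at least $\delta^j(C(\ell)-B)-B$. The deviation leads to a pause of at least $j+d$ periods at lower odds, so it yields at most $B+\delta^{j+d}(C(\ell)+B)$. The advantage of conforming is at least
$$
\delta^j(1-\delta^d)C(\ell)-4B\ge d\,V_N(\ell^\circ)-4B-o(1)>0 .
$$

(c) *Any other deviation in Pause($j$) with $j>d$.* Here $Z_i=o(1)$, so conforming yields at least $\delta^{2d}F_i(\ell)-o(1)$. Deviating yields $\ell\beta_1-(1-\ell)+\delta^{2d+1}F_i(\ell x)$, where $\ell x\ge\ell^\circ$. By (11) and Lemma 1(iii), the advantage of conforming is at least
$$
\tfrac{N-1}{N}\big(V_N(\ell)-\ell+1\big)-o(1).
$$
For small $\Delta$ this is positive on all of $[\ell^\circ,\ell_0]$.

The profile is therefore an equilibrium. Each player's initial surplus is at least $C(\ell_0)-B$, which is $C^*(\ell_0)-O(1)$ by Lemma 1(ii). Multiplying by $(1-\delta)(1-p)|E_0|$ completes the proof. □

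When all experiments fail, the players in this equilibrium use the risky arm in all but a bounded number of periods before they stop. They stop at a belief within $O(\sqrt\Delta)$ of $p_N^*$. With babbling added, the profile is also an equilibrium of the game with cheap talk.

The order of the loss cannot be improved. Without communication, whoever first uses the safe arm either does so too early or risks doing so after an opponent's success.

**Proposition 4.** *If $p>p_N^*$, there is $\underline c>0$ such that, for small $\Delta$, every strategy profile of the game without communication has average payoff at most $v^*-\underline c\Delta$.*

*Proof.* See Appendix. □

## 6 Hard Evidence

The equilibrium above uses the permanence of certainty for one purpose, which is to deter false claims. Evidence can serve the same purpose. Suppose that at the start of each period, a player who has had a success may prove this publicly but is free not to.

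**Corollary 1.** *For small $\Delta$, the distribution of actions and outcomes in Proposition 3 also arises in an equilibrium of the game with evidence that has the following property. After every history, a player who has just used $S$ and has never shown proof is believed to have had only failures.*

*Proof.* A successful player shows proof exactly when he has just made a claim. After any proof, everyone uses $R$ forever. If a claim by player $j$ is not followed by proof, $z_j$ is reset to zero and play follows the ordinary transition rules of Section 5. Absent proof, the odds $z_j$ are then finite whenever actions are chosen, and $S$ always resets them. Consistency follows as in Lemma 2, with every mistake of a successful player given probability $e^{-1/\varepsilon}$.

Successful players are indifferent about showing proof, and the surpluses from conforming are unchanged. Resetting $z_j$ preserves (7), (8) and the other bounds on beliefs used in Section 5. So only false claims need to be reconsidered. In Stop, Exit and Solo, a false claim now leads to Stop or, for a follower, to Exit. The claimant's continuation surplus is again at most zero, which is all that was used. In a Pause, a false claim leads to Stop or to Pause($2d$). Cases (a)–(c) cover these continuations, since their bounds do not involve the deviator's own $z_i$. □

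## 7 Conclusion

When periods are short, private payoffs by themselves almost eliminate the loss from free-riding in the best equilibrium. This holds at every prior and for any number of players. The players need no messages, and a player who is still uncertain never reads shirking as good news. The remaining loss has the same order as the loss of a cooperative team that cannot talk.

The constants in Proposition 3 depend on the prior and on the other parameters. I have not determined whether its conclusion survives the refinement of Renault, Solan and Vieille when evidence is unavailable. Under that refinement a false claim can be withdrawn after it has induced others to experiment, so Stop need not be an equilibrium above the efficient cut-off.

## Appendix

**Proof of Lemma 1.** (i) By (2), $(1-\delta)C$ and $(1-\delta)A$ are $V_N$ and $V_1$ with $s$ restricted to multiples of $\Delta$. The objective is Lipschitz in $s$, uniformly for bounded $\ell$, which gives convergence. Taking $s=0$ and $s\to\infty$ gives $V_1\ge\max\{0,\ell-1\}$. For $\ell>\ell^*$, the choice $s=0$ is not optimal when $n=N$, and at every $s>0$ the objective is strictly larger for $n=N$ than for $n=1$. Hence $V_N>V_1$.

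(ii) Clearly $C\le C^*$. Let $f(\ell)=(\ell(1+N\mu)-1)^+$. The current payoff in (1) is at most $\frac kNf(\ell)$, so $C^*=0$ for $\ell\le\ell^*$. In general, list the planner's experiments in order and divide them into blocks of $N$, numbered $j=0,1,\dots$. An experiment in block $j\ge1$ takes place in period $j$ or later, and at least $N(j-1)$ experiments were made in earlier periods. Therefore
$$
C^*(\ell)\le f(\ell)+\sum_{j\ge1}\delta^jf(\ell x^{N(j-1)})\le f(\ell)+C(\ell)+\frac{\ell(N\mu-\beta_N)}{1-\delta}.
$$
The last term is $O(1)$.

(iii) For small $\Delta$ we have $g(\ell)>0$, so (3) gives $J(\ell)=\delta J(\ell x^N)$. Write $x=\theta+(1-\theta)x^N$, where $\theta\to(N-1)/N$. By convexity,
$$
J(\ell)-\delta J(\ell x)\ge J(\ell)-\theta\delta J(\ell)-(1-\theta)J(\ell)=\theta(1-\delta)J(\ell).
$$
By (3), the left side equals $C(\ell)-\delta C(\ell x)-\ell\beta_1+(1-\ell)$. By (i), $(1-\delta)J(\ell)\to V_N(\ell)-\ell+1$.

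(iv) By (i), (ii) and the monotonicity of $C$, we have $\ell\to\ell^*$ uniformly on the set in question. Consecutive positive values of $g(\ell x^{Nt})$ differ by an amount of exact order $\Delta$. Their number thus has exact order $1+g(\ell)/\Delta$, and the corresponding discount factors are bounded away from zero. So $C(\ell)$ has exact order $g(\ell)+g(\ell)^2/\Delta$, which forces $g(\ell)$ to have exact order $\sqrt\Delta$. The remaining assertions follow from $g(\ell)=(1+N\mu)(\ell-\ell^*)+O(\Delta)$ and $0\le C(\ell)-C(\ell x^N)\le g(\ell)$. □

**Proof of Proposition 4.** It suffices to consider pure profiles, in which we now allow successful players to use $S$. In each period, let the *gap* be the planner's value minus the value of taking the profile's current actions and continuing optimally. Gaps are nonnegative, and the loss relative to $v^*$ is their expected discounted sum.

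For $\ell>\ell^*$,
$$
V_N(\ell)=\ell-1+(1-\ell^*)(\ell^*/\ell)^{1/(N\mu)},
$$
so $V_N=\ell(1+N\mu)-1-N\mu\ell V_N'$. The functions $(1-\delta)C^*$ are suprema of affine functions, hence convex, and they converge to $V_N$. Their one-sided derivatives therefore converge to $V_N'$, uniformly on compact subsets of $(\ell^*,\infty)$. On such sets, the gap in (1) from performing $k$ experiments converges uniformly to
$$
V_N+k\mu\ell V_N'-k\mu\ell+\tfrac kN(1-\ell)=\big(1-\tfrac kN\big)V_N(\ell). \tag{12}
$$

Fix $0<s_1<s_2$ with $\ell_0e^{-N\lambda s_1}>\ell^*$ and $\ell_0e^{-N\lambda s_2}\le\ell^*/2$. Let $t_1=\lfloor s_1/\Delta\rfloor$ and $t_2=\lceil s_2/\Delta\rceil$. Discount factors up to period $t_2$ are bounded away from zero. Let $\sigma$ be the first period in which someone uses $S$ when all experiments fail.

If $\sigma\le t_1$, the gap in period $\sigma$ is bounded away from zero by (12). If $\sigma>t_2$, the gap in period $t_2$ is $-g(\ell)\ge\frac12$. Both gaps are in the units of Section 3, so each causes a loss of at least a constant times $\Delta$.

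Suppose finally that $t_1<\sigma\le t_2$. Let $i$ be a player who uses $S$ in period $\sigma$, and let $j\ne i$. Consider the event that the state is good, $j$'s risky arm yields a success before period $t_1$, and all other risky arms yield only failures through period $t_2$. Its probability is $p(1-x^{t_1})x^{(N-1)(t_2+1)}$, which is bounded away from zero. On this event, either $j$ uses $S$ after his success and before period $\sigma$, or $i$ sees the same history as when all experiments fail and uses $S$ in period $\sigma$. In both cases someone uses $S$ after a success has occurred and no later than period $t_2$. The gap in that period is at least $(1-\delta)E_1/N$ in the original payoff units, so the loss is again at least a constant times $\Delta$. □
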